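\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\calC}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{The sharp size of the discreteness correction\\ in Hermitian matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a regular analytic potential, the free energy of the Hermitian one-matrix model differs from its mean-field value by a multiple of $\ln N$ plus a bounded term. Bonnet, David and Eynard traced the oscillations of this term to the discreteness of the eigenvalues. We find how large the difference can become when nothing is assumed about the cuts. For every confining potential of class $C^r$, $r>1$, it is $o(N^{1/r})$. No smaller bound holds for all such potentials, even if the support consists of one or two prescribed intervals inside which the density is positive. For $C^\infty$ potentials the difference grows more slowly than every power of $N$, and it can exceed any given sequence with that property. The upper bound rests on a count of the level sets of the eigenvalue density, which also shows that only $O(N^{1/r})$ cuts have mass $1/N$ or more. For perturbations of the Gaussian potential in the unit ball of $C^r$, $0<r<1$, the largest difference at size $N$ is $(1/r-1+o(1))N\ln N$.
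\end{abstract}

\section{Introduction}

The planar limit of a matrix integral is obtained by replacing its $N$ eigenvalues with a continuous charged fluid \cite{BIPZ}. This paper is about how much can be lost in that replacement.

We work with the Hermitian one-matrix model. The potential $V$ is real, continuous and \emph{confining}, meaning that $V(x)/\ln|x|\to+\infty$ as $|x|\to\infty$. The partition function is
\begin{equation}\label{eq:Z}
Z_N[V]=\frac1{N!}\int_{\R^N}\prod_{i<j}(x_i-x_j)^2\;\e^{-N\sum_iV(x_i)}\,\D x_1\cdots\D x_N .
\end{equation}
The planar free energy $F_0[V]$ is the minimum, over probability measures $\sigma$, of the action
\begin{equation}\label{eq:S}
S[\sigma]=\int V\,\D\sigma-\iint\ln|x-y|\,\D\sigma(x)\,\D\sigma(y).
\end{equation}
We write $\mu$ for the minimizer and $\rho$ for its density. The components of its support are the \emph{cuts}. Define $R_N$ by
\begin{equation}\label{eq:R}
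-\ln Z_N[V]=N^2F_0[V]-N\ln 2\pi+R_N[V].
\end{equation}
The term $N\ln2\pi$ can be absorbed in the integration measure, so $R_N$ is everything that the mean-field calculation misses.

Suppose first that $V$ is analytic and regular. This means that there are $s$ cuts, that $\rho$ is positive inside them and vanishes like a square root at their ends, and that the effective potential is strictly larger off the cuts than on them. Then
\begin{equation}\label{eq:BDE}
R_N=\frac{s}{12}\ln N-\ln\theta(N\vec x_c)+\mathrm{const}+o(1),
\end{equation}
where $\theta$ is a Riemann theta function and $\vec x_c$ lists the masses of the cuts. The theta function was discovered by Bonnet, David and Eynard \cite{BDE}, who observed that each cut must hold an integer number of eigenvalues. Their argument was extended to all orders in \cite{Ey} and made rigorous in \cite{Sh13,BG}. The constant was computed in \cite{CGM,CFWW}.

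What remains of \eqref{eq:BDE} when nothing is known about the cuts? A smooth potential may have infinitely many of them, and its density may vanish to infinite order. For densities with finitely many cuts and finitely many zeros of finite order, the large deviation method of Lebl\'e and Serfaty gives $R_N=o(N)$; see \cite{LS} and \cite[Lemma 2.2]{BLS}. The asymptotics of the orthogonal polynomials are known for potentials with two Lipschitz derivatives, provided that the density is regular \cite{MM}. With no hypothesis on the density, the only estimate that we know of is the classical $O(N\ln N)$. We know of no earlier smooth example in which $R_N$ grows faster than $\ln N$.

We determine the exact order. It depends only on the smoothness of $V$.

\begin{theorem}\label{thm:upper}
Let $r>1$ be real and let $V$ be a confining potential of class $C^r$. Then
\[
0\le R_N[V]\le C\,N^{1/r}\quad(N\ge2),\qquad\text{and}\qquad R_N[V]=o(N^{1/r}).
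\]
If $\mu$ is supported in $[-L/2,L/2]$ and the $C^{r-1}$ norm of $V'$ on $[-L,L]$ is at most $B$, then $C$ depends only on $r$, $L$ and $B$.
\end{theorem}

In particular the first bound is uniform across all phase transitions. The next theorem shows that neither bound can be improved, even when the support is as simple as possible. Let $\calC$ be a finite union of disjoint compact intervals of positive length. Call a confining potential \emph{adapted to $\calC$} if its density is continuous, is positive exactly on the interior of $\calC$, and its effective potential is strictly larger off $\calC$ than on $\calC$.

\begin{theorem}\label{thm:lower}
Fix such a set $\calC$, a real $r>1$, and any positive sequence $\eps_N\to0$.
\begin{enumerate}
\item[(a)] There are $c>0$ and adapted potentials $V_N$, bounded in $C^r$ on compact sets uniformly in $N$, with $R_N[V_N]\ge cN^{1/r}$ for all large $N$.
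\item[(b)] There is an adapted $V\in C^r$ with $R_N[V]\ge\eps_NN^{1/r}$ for infinitely many $N$.
\item[(c)] There is an adapted $V\in C^r$ with $R_N[V]\ge N^{1/r}/(\ln N)^2$ for all large $N$.
\item[(d)] There is an adapted $V\in C^\infty$ with $R_N[V]\ge N^{\eps_N}$ for all large $N$.
\end{enumerate}
\end{theorem}

For a $C^\infty$ potential, Theorem~\ref{thm:upper} gives $R_N=O(N^\delta)$ for every $\delta>0$, and (d) says that no better general bound exists. There is no conflict with \eqref{eq:BDE}: our examples are neither analytic nor regular at the ends of the cuts.

The exponent has a short heuristic explanation. In the picture of \cite{BDE}, a well in which the fluid places a fraction of an eigenvalue adds a term of order one to the free energy. If wells of width $\ell$ are packed side by side in a $C^r$ potential, their depth is at most of order $\ell^r$, and each of them traps about $N\ell^r$ eigenvalues. This number is of order one for $\ell=N^{-1/r}$, and then there is room for $N^{1/r}$ wells. Most of the work goes into showing that no other arrangement of cuts and critical points does worse.

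In Section~\ref{sec:free} we enclose $R_N$ between two explicit functionals of the density. In Section~\ref{sec:density} we count the level sets of the density and deduce Theorem~\ref{thm:upper}. In Section~\ref{sec:examples} we build the potentials of Theorem~\ref{thm:lower}. Appendix~\ref{app:facts} states the classical facts that we use, and Appendix~\ref{app:rough} treats $0<r<1$.

\section{The free energy}\label{sec:free}

\subsection{Basics}

A function is of class $C^r$ if it has $\lfloor r\rfloor$ continuous derivatives and, when $r$ is not an integer, the last one is locally H\"older of exponent $r-\lfloor r\rfloor$. We write $|A|$ for Lebesgue measure and $\hat u(\xi)=\int u(x)\e^{-\ii\xi x}\D x$. The constants $C,c>0$ may change from line to line, and $N\ge2$ throughout.

The minimizer $\mu$ exists, is unique and has compact support. Its effective potential
\[
\Veff(x)=V(x)-2\int\ln|x-y|\,\D\mu(y)
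\]
is at most $\Gamma=\int\Veff\,\D\mu$ on the support. A compactly supported probability measure with bounded density is the minimizer if and only if, for some constant $\Gamma$,
\begin{equation}\label{eq:EL}
\Veff=\Gamma\ \text{ on its support},\qquad \Veff\ge\Gamma\ \text{ on }\R .
\end{equation}
See \cite[Theorems I.1.3 and I.3.3]{ST}.

\subsection{Discreteness of the eigenvalues: a lower bound}

The fluid places $n(x)=N\mu((-\infty,x])$ eigenvalues to the left of $x$. The compactly supported function
\begin{equation}\label{eq:u}
u(x)=\e^{2\pi\ii\,n(x)}-1
\end{equation}
records the fractional part of this number. On the gaps between the cuts, it carries the same information as the argument of the theta function in \eqref{eq:BDE}.

\begin{proposition}\label{prop:lower}
If $\mu$ has a bounded density, then
\begin{equation}\label{eq:lower}
R_N\ \ge\ \frac1{4\pi^2}\int_{-\infty}^0|\xi|\,|\hat u(\xi)|^2\,\D\xi .
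\end{equation}
\end{proposition}

This is a consequence of the Toeplitz identity of Geronimo--Case and Borodin--Okounkov. The weaker statement $R_N\ge0$ is a form of the classical monotonicity in the strong Szeg\H{o} theorem.

\begin{proof}
Adding a constant to $V$ does not change $R_N$, so we take $\Gamma=0$. Then $V\ge V_*$, where $V_*(x)=2\int\ln|x-y|\,\D\mu(y)$, with equality on the support. Hence $F_0=\iint\ln|x-y|\,\D\mu\,\D\mu$.

Put $x=\tan(\vartheta/2)$ and $w(\vartheta)=\D x/\D\vartheta$, so that
\[
|x-x'|=|\e^{\ii\vartheta}-\e^{\ii\vartheta'}|\sqrt{w(\vartheta)w(\vartheta')} .
\]
Let $\tilde\mu$ be the image of $\mu$ on the circle and $\tilde\mu_k=\int\e^{-\ii k\vartheta}\D\tilde\mu$. Replace $V$ by $V_*$ in \eqref{eq:Z}. Each variable receives a factor $w^{N-1}$ from the Vandermonde determinant, $w$ from the Jacobian, and $w^{-N}$ from the weight. These cancel, and in the notation \eqref{eq:toeplitz} we get
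\[
Z_N\le(2\pi)^N\,\e^{-N^2\int\ln w\,\D\tilde\mu}\,D_N(h),
\]
where
\[
h(\vartheta)=-2N\int\ln|\e^{\ii\vartheta}-\e^{\ii\vartheta'}|\,\D\tilde\mu(\vartheta')
=N\sum_{k\ne0}\frac{\tilde\mu_k}{|k|}\,\e^{\ii k\vartheta}.
\]
Since $\sum|\tilde\mu_k|^2<\infty$, the identity \eqref{eq:BO} applies. Here $h_0=0$ and
\[
\sum_{k\ge1}k|h_k|^2=-N^2\iint\ln|\e^{\ii\vartheta}-\e^{\ii\vartheta'}|\,\D\tilde\mu\,\D\tilde\mu
=-N^2F_0+N^2\int\ln w\,\D\tilde\mu .
\]
With the function $\varphi$ and the Hankel matrix $H$ of \eqref{eq:BO}, it follows that
\begin{equation}\label{eq:trace}
R_N\ge-\ln\det(1-HH^*)\ge\tr HH^*=\sum_{k\ge1}k\,|\varphi_{N+k}|^2 .
\end{equation}

The derivative of $\arg\varphi$ is $N-2\pi N\,\D\tilde\mu/\D\vartheta$. Thus $u+1$ equals $\e^{\ii N\vartheta}\bar\varphi$ up to a constant phase, and the last sum is $\sum_{k\ge1}k|u_{-k}|^2$ in terms of the Fourier coefficients of $u$ on the circle. This is $\pi^{-1}\int|\bar\partial\tilde u|^2$ over the unit disc, where $\tilde u$ is the harmonic extension of $u$. That integral is conformally invariant. In the upper half-plane, Plancherel's formula turns it into the right side of \eqref{eq:lower}.
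\end{proof}

\subsection{A trial distribution: an upper bound}

In the other direction, we take the eigenvalues of a random unitary matrix and move them to the real line by a monotone map. Changes of variables are a familiar tool for regular log-gases \cite{Jo,Sh14,BFG,BLS}. We need only an inequality, so our map is allowed to be singular.

Let $\sigma$ be a continuous probability density supported in $[-L/2,L/2]$. For $0<s<1$ put
\[
T(s)=\min\Big\{x:\int_{-\infty}^x\sigma\ge s\Big\},\qquad q(s)=\sigma(T(s)).
\]
Also put $Y(\eps)=\sin^2(\pi N\eps)/\sin^2(\pi\eps)$.

\begin{proposition}\label{prop:upper}
For every confining $V$,
\begin{equation}\label{eq:upper}
R_N\le N^2\big(S[\sigma]-F_0\big)+\int_0^1\!\!\int_0^1Y(s-t)\,
\ln\frac{\pi\,|T(s)-T(t)|\sqrt{q(s)q(t)}}{|\sin\pi(s-t)|}\,\D s\,\D t .
\end{equation}
\end{proposition}

\begin{proof}
The map $T$ sends Lebesgue measure to $\sigma(x)\D x$. Restrict \eqref{eq:Z} to $\{\sigma>0\}^N$ and substitute $x_i=T(s_i)$. Writing $\langle\cdot\rangle$ for the average in the circular ensemble of Appendix~\ref{app:cue}, we obtain
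\[
Z_N\ge\Big\langle\exp\Big(\sum_{i\ne j}\kappa(s_i,s_j)-\sum_i\big[NV(T(s_i))+\ln q(s_i)\big]\Big)\Big\rangle,
\]
where $\kappa(s,t)=\ln|T(s)-T(t)|-\ln|2\sin\pi(s-t)|$. The exponent is integrable, because $|s-t|/\sup\sigma\le|T(s)-T(t)|\le L$ and $\int\sigma|\ln\sigma|<\infty$. Jensen's inequality and $\int_0^1\ln|2\sin\pi s|\,\D s=0$ give
\[
\ln Z_N\ge-N^2S[\sigma]-\iint Y(s-t)\,\kappa(s,t)\,\D s\,\D t-N\int_0^1\ln q .
\]
Since $Y$ has period $1$ and integral $N$ over a period,
\[
N\ln2\pi+N\int_0^1\ln q=\iint Y(s-t)\ln\big(2\pi\sqrt{q(s)q(t)}\big)\,\D s\,\D t .
\]
Inserting both relations in \eqref{eq:R} gives \eqref{eq:upper}.
\end{proof}

We have $Y(1-\eps)=Y(\eps)\le\min(N^2,\eps^{-2})$ for $0<\eps\le\frac12$. The function $\ln(\pi\eps/\sin\pi\eps)$ is $O(\eps^2)$ near $0$ and $O(|\ln(1-\eps)|)$ near $1$. Therefore
\begin{equation}\label{eq:sine}
\iint Y(s-t)\ln\frac{\pi|s-t|}{|\sin\pi(s-t)|}
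=2\int_0^1(1-\eps)\,Y(\eps)\ln\frac{\pi\eps}{\sin\pi\eps}\,\D\eps\le C(\ln N)^2 .
\end{equation}
For fixed $\eps$ and $0<s<1-\eps$, the interval $I_s=[T(s),T(s+\eps)]$ has mass $\eps$. If $x\in I_s$, then $s\le\int_{-\infty}^x\sigma\le s+\eps$. Consequently
\begin{equation}\label{eq:overlap}
|\{s:x\in I_s\}|\le\eps\ \text{ for every }x,\qquad\int_0^{1-\eps}|I_s|\,\D s\le L\eps .
\end{equation}

Suppose now that $\rho$ is continuous, take $\sigma=\rho$, and let $M=\sup\rho$, so that $LM\ge1$. Let $a_\pm(s)$ be the values of $\rho$ at the two ends of $I_s$, and let $b(s)=\eps/|I_s|$ be its mean value on $I_s$. Put
\begin{equation}\label{eq:G}
G_\pm(\eps)=\int_0^{1-\eps}\ln_+\frac{a_\pm(s)}{b(s)}\,\D s .
\end{equation}
After \eqref{eq:sine} is subtracted, the logarithm in \eqref{eq:upper} is $\frac12\ln(a_-/b)+\frac12\ln(a_+/b)$. For $\eps>\frac12$ we have $b\ge1/(2L)$, hence $G_\pm(\eps)\le(1-\eps)\ln(2LM)$. We arrive at
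\begin{equation}\label{eq:basic}
R_N\le\int_0^{1/2}\min(N^2,\eps^{-2})\,\big(G_-(\eps)+G_+(\eps)\big)\,\D\eps+C\ln N\,\ln(NLM),
\end{equation}
with an absolute constant $C$. It remains to find how much $\rho$ can vary on intervals of small mass.

\section{The density of eigenvalues}\label{sec:density}

In this section $V$ is as in Theorem~\ref{thm:upper}, and the constants depend only on $r$, $L$ and $B$. We fix $\alpha=\frac12\min(1,r-1)$. Let $g$ be the product of $V'/2$ with a smooth cutoff that equals $1$ on $[-L/2,L/2]$ and is supported in $(-L,L)$.

\subsection{The resolvent}

Let $\omega(z)=\int\D\mu(t)/(z-t)$ for $\Im z>0$. The following lemma comes from the standard quadratic equation for the resolvent (compare \cite{DKM}). We give the proof in order to cover all $r>1$ with uniform constants.

\begin{lemma}\label{lem:resolvent}
The function $\omega$ extends continuously to the real axis. The density $\rho=-\Im\omega/\pi$ is continuous, $M=\sup\rho\le C$, and $\Re\omega(x)=g(x)$ wherever $\rho(x)>0$.
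\end{lemma}

\begin{proof}
The action is stationary when $\mu$ is moved by $t\mapsto t+\tau f(t)$, with $f$ smooth. This gives $\int V'f\,\D\mu=\iint\frac{f(t)-f(t')}{t-t'}\D\mu\,\D\mu$. Taking the real and imaginary parts of $f(t)=1/(z-t)$ yields $\omega(z)^2=2\int g(t)\,\D\mu(t)/(z-t)$. Thus, for $z=x+\ii y$,
\begin{equation}\label{eq:Q}
\big(\omega(z)-g(x)\big)^2=Q(z),\qquad Q(z)=g(x)^2-2\int\frac{g(x)-g(t)}{z-t}\,\D\mu(t).
\end{equation}

For $0<y\le1$, let $m(y)$ be the supremum of $\mu([x-\ell,x+\ell])/\ell$ over $x\in\R$ and $\ell\ge y$. It is finite. Let $y\le y'\le1$, and split the integral in $Q(x+\ii y')$ at the distances $|t-x|=y',2y',4y',\dots$. A piece with outer radius $\ell\le2$ contributes at most $C\ell^\alpha m(y)$, and the region $|t-x|>1$ contributes at most $C$. Hence
\[
\frac{\mu([x-y',x+y'])}{2y'}\le|\Im\omega(x+\ii y')|\le|Q(x+\ii y')|^{1/2}\le C\big(1+m(y)\big)^{1/2}.
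\]
It follows that $m(y)\le C(1+m(y))^{1/2}$, so $m(y)\le C$ for all $y$. Thus $\mu$ has a density bounded by $C$.

The integrand in \eqref{eq:Q} is at most $C|x-t|^{\alpha-1}$. So $Q$ extends continuously to the real axis, where it is real. Its square root $\omega-g$ also extends continuously. Indeed, it tends to $0$ at a real zero of $Q$, and on a small half-disc around any other real point it coincides with one of the two continuous branches of $\sqrt Q$. Stieltjes inversion gives $\rho=-\Im\omega/\pi$. Finally, $\omega(x)-g(x)$ has a real square, so it is purely imaginary when $\rho(x)>0$.
\end{proof}

\subsection{The level sets}

The density is in general much less smooth than $V'$, since it has square-root edges. The main step of the proof is that it nevertheless oscillates no more often than a function of class $C^{r-1}$.

\begin{lemma}\label{lem:levels}
There is a constant $C_1$ with the following property. For every real $k\ge1$ there is a function $e_k:\R\to\R$ with
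\begin{equation}\label{eq:ek}
|e_k(x)|\le C_1k^{1-r},\qquad|e_k(x)-e_k(x')|\le C_1k^{1-r+\alpha}|x-x'|^\alpha,
\end{equation}
such that $\rho+e_k$ takes each value $\lambda>C_1k^{1-r}$ at most $2k$ times.
\end{lemma}

\begin{proof}
Apply the decomposition of Appendix~\ref{app:approx} to $g(\tan(\vartheta/2))$, and return to the half-plane by $\e^{\ii\vartheta}=(1+\ii z)/(1-\ii z)$. On the real axis we get
\[
g=P+\Re E .
\]
Here $P$ is a rational function that is real on $\R$. Its only possible pole in the closed upper half-plane, including $\infty$, is at $z=\ii$ and has order at most $k$. The function $E$ is holomorphic in the upper half-plane and continuous up to $\R\cup\{\infty\}$. Since $\vartheta$ is a Lipschitz function of $x$, the function $e_k=\Im E/\pi$ satisfies \eqref{eq:ek}. Put $\eta=C_1k^{1-r}$ and
\[
\Phi=\frac1\pi\,(P+E-\omega).
\]

By Lemma~\ref{lem:resolvent}, $\Phi$ is continuous up to $\R\cup\{\infty\}$, and there $\Im\Phi=\rho+e_k$. Where $\rho>0$ we have $\Re\Phi=0$. Where $\rho=0$ we have $|\Im\Phi|\le\eta$. The boundary values of $\Phi$ therefore form a closed curve in the set
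\[
\Sigma=\{\zeta:|\Im\zeta|\le\eta\}\cup\ii\R .
\]
A point $\zeta\notin\Sigma$ can be joined to infinity by a vertical ray that avoids $\Sigma$. So this curve has winding number zero around $\zeta$. By the argument principle, $\Phi-\zeta$ has as many zeros as poles in the upper half-plane. Thus \emph{$\Phi$ takes each value outside $\Sigma$ at most $k$ times}.

Now let $\lambda>\eta$ and $\rho(x_0)+e_k(x_0)=\lambda$. Then $\rho>0$ near $x_0$. Hence $\Phi(x_0)=\ii\lambda$, and $\Phi$ is purely imaginary on an interval around $x_0$. The reflection $\Phi(\bar z)=-\overline{\Phi(z)}$ extends $\Phi$ holomorphically to a small disc centred at $x_0$. It is not constant there, since $\Im\Phi(\infty)\le\eta$. By the open mapping theorem, it takes the value $\ii\lambda+\tau$ in the disc for all small $\tau>0$, necessarily at a non-real point. Reflecting that point if needed, we see that the upper half-disc contains a solution of $\Phi=\ii\lambda+\tau$ or of $\Phi=\ii\lambda-\tau$.

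Given finitely many such points $x_0$, choose disjoint discs and a common $\tau$. The two values $\ii\lambda\pm\tau$ lie outside $\Sigma$, so there are at most $2k$ points.
\end{proof}

The lemma remains true if $C_1$ is increased. We assume from now on that $C_1\ge M$.

\subsection{The number of cuts}

A first consequence makes the count in the introduction precise.

\begin{corollary}
For $0<\eps\le1$, at most $C\eps^{-1/r}$ cuts have mass $\eps$ or more.
\end{corollary}

\begin{proof}
Take $k=\eps^{-1/r}$ and $\eta=C_1k^{1-r}$. A cut of mass at least $\eps$ on which $\rho\le3\eta$ has length at least $\eps/(3\eta)$. There are at most $3LC_1k$ of these. On any other such cut, $\rho+e_k$ exceeds $2\eta$ somewhere and is at most $\eta$ at both ends, so it takes the value $2\eta$ twice. There are at most $k$ of those.
\end{proof}

\subsection{The variation on intervals of small mass}

\begin{proposition}\label{prop:G}
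We have $G_\pm(\eps)\le C\eps^{1-1/r}$ for $0<\eps\le\frac12$. Moreover $G_\pm(\eps)=o(\eps^{1-1/r})$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Fix one of the signs and drop it from the notation. We have
\begin{equation}\label{eq:layer}
G(\eps)=\int_0^\infty|A_\lambda|\,\frac{\D\lambda}\lambda,\qquad A_\lambda=\{s:b(s)<\lambda<a(s)\}.
\end{equation}
For $j\in\mathbb Z$ let $\delta_j=2^{j+2}C_1\eps^{1-1/r}$, and let $G_j$ be the part of this integral over $\delta_j<\lambda<2\delta_j$. With $\gamma=\alpha/r$, we claim that
\begin{equation}\label{eq:Gj}
G_j\le C\,\eps^{1-1/r}\,2^{-\gamma|j|}.
\end{equation}

\emph{Low levels.} The inequality $b(s)<\lambda$ means $|I_s|>\eps/\lambda$. So \eqref{eq:overlap} and Markov's inequality give
\begin{equation}\label{eq:markov}
|\{s:b(s)<\lambda\}|\le L\lambda .
\end{equation}
Hence $G_j\le L\delta_j$, which proves \eqref{eq:Gj} for $j<0$.

\emph{High levels.} Let $j\ge0$ and $\delta=\delta_j$. We may assume $\delta<M$, since otherwise $G_j=0$. Then $2^j\le1/\eps$, and so
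\[
k=\eps^{-1/r}\,2^{-\gamma j}\ge1 .
\]
We use Lemma~\ref{lem:levels} with this $k$. As $\gamma(r-1)<1$, we have $|e_k|\le C_1k^{1-r}\le\delta/4$. Let $f$ be $\rho+e_k$ truncated to the range $[\delta/2,3\delta]$. The total variation of a continuous function is the integral over $\lambda$ of the number of times it takes the value $\lambda$ (Banach's indicatrix theorem). So $f$ has total variation at most $5k\delta$, and \eqref{eq:overlap} gives
\begin{equation}\label{eq:osc}
\int_0^{1-\eps}\osc_{I_s}f\,\D s\le5k\delta\eps .
\end{equation}

Let $\Delta(s)$ be the length of $\{\lambda\in(\delta,2\delta):b(s)<\lambda<a(s)\}$, so that $G_j\le\delta^{-1}\int\Delta(s)\,\D s$. Suppose $\Delta(s)>0$. Then $a(s)>\delta$ and $b(s)<2\delta$. Choose $x,x'\in I_s$ with $\rho(x)=a(s)$ and $\rho(x')=b(s)$. There are two cases.

If $b(s)<\delta/4$, then $f(x)\ge3\delta/4$ and $f(x')=\delta/2$. Hence $\Delta(s)\le\delta\le4\osc_{I_s}f$.

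If $b(s)\ge\delta/4$, then $|x-x'|\le|I_s|\le4\eps/\delta$. Because $|e_k|\le\delta/4$, the functions $\rho$ and $f-e_k$ have the same truncation to $[\delta,2\delta]$. The difference between the values of this truncation at $x$ and at $x'$ is $\Delta(s)$. Hence
\[
\Delta(s)\le\osc_{I_s}f+C_1k^{1-r+\alpha}(4\eps/\delta)^\alpha .
\]

By \eqref{eq:markov}, the set where $\Delta>0$ has measure at most $2L\delta$. Combining the two cases with \eqref{eq:osc}, we find
\[
G_j\le20\,k\eps+2LC_1k^{1-r+\alpha}(4\eps/\delta)^\alpha
\le C\eps^{1-1/r}\big(2^{-\gamma j}+2^{-\gamma(1+\alpha)j}\big).
\]
This proves \eqref{eq:Gj}. Summing over $j$ gives the first assertion.

\emph{A fixed potential.} Fix $j$, take $m>|j|$, and let $\delta_j<\lambda<2\delta_j$. A point $s\in A_\lambda$ either satisfies $a(s)<2\delta_m$, or belongs to $A_{\lambda'}$ for every $\lambda'\in(\delta_m,2\delta_m)$. The points of the first kind have measure at most $\mu\{\rho<2\delta_m\}$. Those of the second kind have measure at most $G_m/\ln2$. Therefore
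\[
G_j\le2\delta_m\,\big|\{0<\rho<2\delta_m\}\big|+G_m .
\]
The measure on the right tends to zero with $\eps$. By \eqref{eq:Gj},
\[
\limsup_{\eps\to0}\eps^{1/r-1}G_j\le C2^{-\gamma m}.
\]
Since $m$ is arbitrary, $\eps^{1/r-1}G_j\to0$ for each $j$. The bound \eqref{eq:Gj} allows us to sum these limits.
\end{proof}

\subsection{The final result}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:resolvent} and Proposition~\ref{prop:lower} give $R_N\ge0$. Put $p(\eps)=\eps^{1/r-1}(G_-(\eps)+G_+(\eps))$ and substitute $\eps=t/N$ in \eqref{eq:basic}:
\[
R_N\le N^{1/r}\int_0^{N/2}\min(1,t^{-2})\,t^{1-1/r}\,p(t/N)\,\D t+C(\ln N)^2 .
\]
The function $\min(1,t^{-2})\,t^{1-1/r}$ is integrable on $(0,\infty)$. By Proposition~\ref{prop:G} we have $p\le C$, which gives the uniform bound. We also have $p(t/N)\to0$ for each $t$, and dominated convergence gives $R_N=o(N^{1/r})$.
\end{proof}

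\subsection{The polynomial case}

If $V$ is a polynomial of degree $d$, the level sets can be counted directly. On $[-L/2,L/2]$ the function $Q$ of \eqref{eq:Q} is a polynomial of degree $2d-2$, and $\pi^2\rho^2=\max(-Q,0)$. Thus $\rho$ takes each positive value at most $2d$ times. By \eqref{eq:overlap} and \eqref{eq:markov} we have $|A_\lambda|\le\min(2d\eps,L\lambda)$, and $A_\lambda$ is empty for $\lambda\ge M$. Then \eqref{eq:layer} gives $G_\pm(\eps)\le\eps+2d\eps\ln(LM/\eps)$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:poly}
0\le R_N\le C\,d\,\ln N\,\ln(NLM)
\end{equation}
with an absolute constant $C$. This holds at every critical point and in its vicinity.

\section{Potentials with a large correction}\label{sec:examples}

\subsection{The construction}

We choose the density first and read the potential from \eqref{eq:EL}. Let $[c_0,c_1]$ be one of the intervals of $\calC$. The data are a set $\mathcal J$ of positive integers and, for each $j\in\mathcal J$, a length $\ell_j>0$ and a frequency $K_j\ge1$. We require
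\begin{equation}\label{eq:data}
6\sum_j\ell_j<c_1-c_0,\qquad\sum_jK_j\ell_j2^{-j}\le\frac12,\qquad K_j\ell_j\ge C_0,
\end{equation}
where the absolute constant $C_0\ge1$ is fixed in the next subsection.

Put $y_j=c_0+3\ell_j+6\sum_{i>j}\ell_i$. The intervals $(y_j-3\ell_j,y_j+3\ell_j)$ are disjoint, lie in $(c_0,c_1)$, and can accumulate only at $c_0$. Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Define
\begin{equation}\label{eq:rhoj}
\rho_j(x)=\frac{K_j}{8\pi\,2^j}\;\chi\Big(\frac{x-y_j}{\ell_j}\Big)\Big(1+\frac12\cos K_jx\Big).
\end{equation}
The mass of $\rho_j$ is at most $K_j\ell_j2^{-j}$.

The intervals $\Pi_j=[y_j-2\ell_j,y_j+2\ell_j]$, together with the complement of the interior of $\calC$, form a closed set. Let $\rho_*\ge0$ be a smooth function with exactly this zero set, normalized so that
\[
\rho=\rho_*+\sum_j\rho_j
\]
has mass $1$. Then $\rho$ is positive exactly on the interior of $\calC$, and $\rho=\rho_j$ on $\Pi_j$. Finally take a smooth $U\ge0$ with zero set $\calC$, equal to $x^2$ for large $|x|$, and put
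\begin{equation}\label{eq:V}
V(x)=2\int\ln|x-y|\,\rho(y)\,\D y+U(x).
\end{equation}

The transform $\hat\rho_j$ is a sum of three terms centred at $0$ and $\pm K_j$. Each is bounded by a translate of $K_j2^{-j}\ell_j|\hat\chi(\ell_j\xi)|$. Since $1/\ell_j\le K_j$,
\begin{equation}\label{eq:norm}
\int(1+|\xi|)^{r-1}|\hat\rho_j(\xi)|\,\D\xi\le C_r\,K_j^r\,2^{-j}.
\end{equation}
The Fourier transform of $(V-U)'$ is $-2\pi\ii\operatorname{sgn}(\xi)\hat\rho(\xi)$. So the integral in \eqref{eq:norm} controls the $C^{r-1}$ norm of $\rho_j$ and that of its contribution to $V'$. Assume that
\begin{equation}\label{eq:smooth}
\sum_jK_j^r\,2^{-j}<\infty .
\end{equation}
Then $\rho$ is continuous and $V$ is of class $C^r$. Moreover $\Veff=U$. By \eqref{eq:EL}, $\rho$ is the eigenvalue density of $V$, and $V$ is adapted to $\calC$.

\subsection{The contribution of one interval}

\begin{lemma}\label{lem:example}
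For $j\in\mathcal J$ and $2^j\le N<2^{j+1}$, we have $R_N[V]\ge K_j\ell_j/(6400\pi)$.
\end{lemma}

\begin{proof}
Write $K=K_j$, $\ell=\ell_j$ and $t=N2^{-j-2}\in[\frac14,\frac12)$. On $\Pi_j$ the fluid puts exactly $t$ eigenvalues in each period of the cosine, and
\[
2\pi n(x)=\phi+tKx+\frac t2\sin Kx
\]
for a constant $\phi$. So on $\Pi_j$ the function $u+1$ coincides with the unimodular function
\[
v(x)=\e^{\ii\phi}\sum_{m\in\mathbb Z}J_m(t/2)\,\e^{\ii(t+m)Kx},\qquad x\in\R,
\]
where the $J_m$ are Bessel functions. Because $t<1$, the term $m=-1$ has negative frequency.

To isolate this term, fix a Schwartz function $\psi$ such that $0\le\hat\psi\le1$, $\hat\psi=1$ on $[-1,-\frac12]$, and $\hat\psi=0$ outside $[-\frac54,-\frac14]$. Fix $C_0\ge1$ so that $\int_{|y|>C_0}|\psi|\le\frac1{80}$. With $\psi_K(x)=K\psi(Kx)$ we have $\psi_K*1=0$ and
\[
|\psi_K*v|=J_1(t/2)\ge J_1(1/8)>\tfrac1{20}.
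\]
For $|x-y_j|\le\ell$,
\[
|\psi_K*(u+1-v)(x)|\le2\int_{|y|>K\ell}|\psi|\le\tfrac1{40}.
\]
Thus $|\psi_K*u|\ge\frac1{40}$ on an interval of length $2\ell$. Plancherel's formula and Proposition~\ref{prop:lower} now give
\[
\frac\ell{800}\le\frac1{2\pi}\int|\hat\psi(\xi/K)|^2|\hat u(\xi)|^2\,\D\xi
\le\frac2{\pi K}\int_{-\infty}^0|\xi|\,|\hat u(\xi)|^2\,\D\xi\le\frac{8\pi}K\,R_N .\qedhere
\]
\end{proof}

\subsection{The final result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we choose the data and apply Lemma~\ref{lem:example}.

(a) For $2^j\le N<2^{j+1}$ take $\mathcal J=\{j\}$, $\ell_j=(c_1-c_0)/7$ and $K_j=2^{j/r}$. Since $r>1$, the conditions \eqref{eq:data} hold for large $j$. The interval $\Pi_j$ does not depend on $j$, so $\rho_*$ can be taken to be a bounded multiple of one fixed function. By \eqref{eq:norm} the resulting potentials are bounded in $C^r$ on compact sets. Finally $K_j\ell_j\ge cN^{1/r}$.

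In the remaining cases $\mathcal J$ is infinite, $\sum\ell_j<\infty$, $K_j\ell_j\to\infty$, and \eqref{eq:smooth} holds. The conditions $K_j\ge1$ and \eqref{eq:data} then hold once finitely many indices are discarded.

(b) Choose $j_1<j_2<\cdots$ such that $\eps_N\le m^{-5}$ for $N=2^{j_m}$. For $j=j_m$ take $\ell_j=m^{-2}$ and $K_j=m^{-2}2^{j/r}$. The sum \eqref{eq:smooth} is $\sum m^{-2r}$. For $N=2^{j_m}$ we get $R_N\ge c\,m^{-4}N^{1/r}$, which exceeds $\eps_NN^{1/r}$ when $m$ is large.

(c) Choose $p>1$ with $p(1+1/r)<2$. For all large $j$ take $\ell_j=j^{-p}$ and $K_j=(j^{-p}2^j)^{1/r}$. The sum \eqref{eq:smooth} is $\sum j^{-p}$, and $R_N\ge cN^{1/r}(\ln N)^{-p(1+1/r)}$ for all large $N$.

(d) Let $\gamma_j=\max(j^{-1/2},\sup_{N\ge2^j}\eps_N)$. For all large $j$ take $\ell_j=j^{-2}$ and $K_j=2^{2j\gamma_j}$. Since $\gamma_j\to0$, the sum \eqref{eq:smooth} converges for every $r$, so $V\in C^\infty$. Since $\gamma_j\ge j^{-1/2}$, for $2^j\le N<2^{j+1}$ and $j$ large we have
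\[
R_N\ge c\,j^{-2}\,2^{2j\gamma_j}\ge2^{(j+1)\gamma_j}\ge N^{\eps_N}.\qedhere
\]
\end{proof}

\section{Conclusions}

The discreteness effect of \cite{BDE} is bounded for a fixed regular analytic potential. For potentials of class $C^r$ with $r>1$, it can accumulate over many shallow wells until it reaches the scale $N^{1/r}$, and it cannot go further. The wells need not be separated by true gaps. It is enough that each of them holds a fraction of an eigenvalue, so the number of cuts alone does not control the accuracy of the planar limit.

Three questions are left open. Both inequalities of Section~\ref{sec:free} use a cancellation between the Jacobian and the squared Vandermonde determinant, so they do not cover the orthogonal and symplectic ensembles. For polynomials, \eqref{eq:poly} has one more logarithm than \eqref{eq:BDE}, and we do not know whether it is needed. Finally, we have not determined the best power of the logarithm in Theorem~\ref{thm:lower}(c).

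\appendix

\section{Classical facts on the circle}\label{app:facts}

\subsection{The circular ensemble}\label{app:cue}

The function $\frac1{N!}\prod_{i\ne j}|2\sin\pi(s_i-s_j)|$ is a probability density on $[0,1]^N$. Its one-point function is $N$ and its two-point function is $N^2-Y(s-t)$, where $\int_0^1Y=N$ \cite{Mehta}.

\subsection{Toeplitz determinants}

Let $h=\sum h_k\e^{\ii k\vartheta}$ be real, with $\sum|h_k|<\infty$ and $\sum|k||h_k|^2<\infty$. The Toeplitz determinant of $\e^h$ is
\begin{equation}\label{eq:toeplitz}
D_N(h)=\frac1{N!}\int\prod_{i<j}|\e^{\ii\vartheta_i}-\e^{\ii\vartheta_j}|^2\prod_i\e^{h(\vartheta_i)}\frac{\D\vartheta_i}{2\pi}.
\end{equation}
Let $\varphi=\exp\big(-2\ii\Im\sum_{k\ge1}h_k\e^{\ii k\vartheta}\big)$ have Fourier coefficients $\varphi_k$, and let $H=(\varphi_{N+1+i+j})_{i,j\ge0}$. Then $H$ is a Hilbert--Schmidt operator, and \cite{GC,BO,BW}
\begin{equation}\label{eq:BO}
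D_N(h)=\exp\Big(Nh_0+\sum_{k\ge1}k|h_k|^2\Big)\det(1-HH^*).
\end{equation}
Since $|\varphi|=1$, we have $0\le HH^*\le1$. This justifies the second inequality in \eqref{eq:trace}.

\subsection{Trigonometric approximation}\label{app:approx}

Let $f$ be real, $2\pi$-periodic and of class $C^{r-1}$, and let $0<\alpha<\min(1,r-1)$. For each real $k\ge1$ one can write $f=P+\Re E$, where $P$ is a real trigonometric polynomial of degree at most $k$, and $E$ is continuous on the closed unit disc and holomorphic inside. On the circle, $|E|\le Ck^{1-r}$ and the $\alpha$-H\"older constant of $E$ is at most $Ck^{1-r+\alpha}$. Here $C$ depends only on $r$, $\alpha$ and the $C^{r-1}$ norm of $f$.

To see this, take a smooth even real function $\nu$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $P=\sum_n\nu(n/k)f_n\e^{\ii n\vartheta}$ and $E=\sum_{m\ge0}E_m$, where
\[
E_m=2\sum_{n>0}\Big[\nu\Big(\frac n{2^{m+1}k}\Big)-\nu\Big(\frac n{2^mk}\Big)\Big]f_n\e^{\ii n\vartheta}.
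\]
Each $E_m$ is the convolution of $f$ with a fixed Schwartz function, rescaled to width $(2^mk)^{-1}$, all of whose moments vanish. Taylor's formula gives $|E_m|\le C(2^mk)^{1-r}$ and $|E_m'|\le C(2^mk)^{2-r}$. The $\alpha$-H\"older constant of $E_m$ is therefore at most $C(2^mk)^{1-r+\alpha}$. Summing over $m$ gives both bounds.

\section{Rough potentials}\label{app:rough}

For $r<1$ the correction can exceed the term $N\ln2\pi$, and its largest value can be found with its constant. We do not treat the borderline case $r=1$.

\begin{theorem}
Let $0<r<1$, and let $W$ range over the real functions with $|W|\le1$ and $|W(x)-W(y)|\le|x-y|^r$. Then
\[
\sup_WR_N\big[\tfrac12x^2+W\big]=\Big(\frac1r-1+o(1)\Big)N\ln N .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} The constants depend only on $r$. Testing with a fixed measure gives $F_0\le C$. The inequality $\ln|x-y|\le\ln(1+|x|)+\ln(1+|y|)$ then gives $\int x^2\D\mu\le C$ and $\Veff(x)\ge\frac12x^2-2\ln(1+|x|)-C$. On the support, $\Veff\le\Gamma=2F_0-\int V\D\mu\le C$. So all the supports lie in one fixed interval.

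For $\ell\le1$ let $\sigma_\ell$ be the convolution of $\mu$ with the uniform law on $[-\ell,\ell]$. It has a continuous density, since $\mu$ has no atoms. The Fourier representation of the logarithmic energy gives
\[
0\le S[\sigma_\ell]-F_0=\int V\,\D(\sigma_\ell-\mu)-\int_0^\infty|\hat\mu(\xi)|^2\Big(1-\frac{\sin^2\ell\xi}{\ell^2\xi^2}\Big)\frac{\D\xi}\xi .
\]
The first integral is at most $2\ell^r$. Hence $S[\sigma_\ell]-F_0$ and the second integral are both at most $2\ell^r$. Taking $\ell=2/X$ gives $\int_X^{2X}|\hat\mu|^2\le CX^{1-r}$ for $X\ge2$. Summing over dyadic $X$ with the weights $\min(1,(\ell X)^{-2})$, we get $\int\sigma_\ell^2\le C\ell^{r-1}$. By Jensen's inequality,
\[
\int\sigma_\ell\ln\sigma_\ell\le(1-r)\ln(1/\ell)+C .
\]

Now apply Proposition~\ref{prop:upper} to $\sigma_\ell$, with $\ell=N^{-1/r}$. The first term of \eqref{eq:upper} is at most $2N$. In the second, $\sqrt{q(s)q(t)}$ contributes $N\int\sigma_\ell\ln\sigma_\ell$. The factor $|T(s)-T(t)|/|s-t|$ contributes at most $2LN$, by \eqref{eq:overlap} and $\ln x\le x$. The rest is \eqref{eq:sine}. Thus $R_N\le(\frac1r-1)N\ln N+CN$.

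\emph{Lower bound.} Put $V_0=\frac12x^2$, $m=\lceil N\ln N\rceil$ and $\ell=((\ln N)^2/N)^{1/r}$, so that $m\ell\to0$. Divide $[-2,2]$ into cells of length $1/m$, and mark a well of length $\ell$ at the left end of each cell. Let
\[
W(x)=\min\big(\operatorname{dist}(x,\text{wells}),\ell\big)^r,\qquad V=V_0+W .
\]

The minimizer for $V_0$ is the semicircle law, which gives each cell a mass at most $1/m$. Spread the mass of each cell uniformly over its well, where $W=0$. The potential energy changes by $O(1/m)$. For two cells whose indices differ by $i\ge2$, the kernel $\ln|x-y|$ changes by $O(1/i)$, and these pairs add $O((\ln m)/m)$ to the action. Equal or adjacent cells add at most $C\ln(1/\ell)/m$. Hence $F_0[V]\le F_0[V_0]+C/N$.

The Gaussian eigenvalues have joint density $\frac1{N!}\det\mathcal K(x_i,x_j)$, where $\mathcal K$ is the Hermite kernel and $\int\mathcal K(x,x)\D x=N$ \cite{Mehta}. Mehler's formula with parameter $1-1/N$ gives $\mathcal K(x,x)\le CN$. Outside a set of measure at most $12m\ell$ we have $NW=(\ln N)^2$. By Hadamard's inequality, for large $N$,
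\[
\frac{Z_N[V]}{Z_N[V_0]}\le\frac1{N!}\Big(\int\mathcal K(x,x)\,\e^{-NW(x)}\D x\Big)^N\le(Cm\ell)^N .
\]
Since $R_N[V_0]\ge0$ by Proposition~\ref{prop:lower}, we conclude that
\[
R_N[V]\ge N\ln\frac1{m\ell}-CN=\Big(\frac1r-1\Big)N\ln N-O(N\ln\ln N).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BIPZ} E.~Br\'ezin, C.~Itzykson, G.~Parisi and J.-B.~Zuber, \emph{Planar diagrams}, Commun. Math. Phys. 59 (1978) 35.

\bibitem{BDE} G.~Bonnet, F.~David and B.~Eynard, \emph{Breakdown of universality in multi-cut matrix models}, J. Phys. A 33 (2000) 6739.

\bibitem{Ey} B.~Eynard, \emph{Large $N$ expansion of convergent matrix integrals, holomorphic anomalies, and background independence}, JHEP 03 (2009) 003.

\bibitem{Sh13} M.~Shcherbina, \emph{Fluctuations of linear eigenvalue statistics of $\beta$ matrix models in the multi-cut regime}, J. Stat. Phys. 151 (2013) 1004.

\bibitem{BG} G.~Borot and A.~Guionnet, \emph{Asymptotic expansion of $\beta$ matrix models in the multi-cut regime}, arXiv:1303.1045.

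\bibitem{CGM} T.~Claeys, T.~Grava and K.~T.-R.~McLaughlin, \emph{Asymptotics for the partition function in two-cut random matrix models}, Commun. Math. Phys. 339 (2015) 513.

\bibitem{CFWW} C.~Charlier, B.~Fahs, C.~Webb and M.~D.~Wong, \emph{Asymptotics of Hankel determinants with a multi-cut regular potential and Fisher--Hartwig singularities}, arXiv:2111.08395.

\bibitem{LS} T.~Lebl\'e and S.~Serfaty, \emph{Large deviation principle for empirical fields of log and Riesz gases}, Invent. Math. 210 (2017) 645.

\bibitem{BLS} F.~Bekerman, T.~Lebl\'e and S.~Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, arXiv:1706.09663.

\bibitem{MM} K.~T.-R.~McLaughlin and P.~D.~Miller, \emph{The $\bar\partial$ steepest descent method for orthogonal polynomials on the real line with varying weights}, arXiv:0805.1980.

\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

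\bibitem{Jo} K.~Johansson, \emph{On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations}, Bull. Sci. Math. 112 (1988) 257.

\bibitem{Sh14} M.~Shcherbina, \emph{Change of variables as a method to study general $\beta$-models: bulk universality}, J. Math. Phys. 55 (2014) 043504.

\bibitem{BFG} F.~Bekerman, A.~Figalli and A.~Guionnet, \emph{Transport maps for $\beta$-matrix models and universality}, Commun. Math. Phys. 338 (2015) 589.

\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin, \emph{New results on the equilibrium measure for logarithmic potentials in the presence of an external field}, J. Approx. Theory 95 (1998) 388.

\bibitem{Mehta} M.~L.~Mehta, \emph{Random Matrices}, third edition, Elsevier, 2004.

\bibitem{GC} J.~S.~Geronimo and K.~M.~Case, \emph{Scattering theory and polynomials orthogonal on the unit circle}, J. Math. Phys. 20 (1979) 299.

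\bibitem{BO} A.~Borodin and A.~Okounkov, \emph{A Fredholm determinant formula for Toeplitz determinants}, Integral Equations Operator Theory 37 (2000) 386.

\bibitem{BW} E.~L.~Basor and H.~Widom, \emph{On a Toeplitz determinant identity of Borodin and Okounkov}, Integral Equations Operator Theory 37 (2000) 397.

\end{thebibliography}

\end{document}
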